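# Eliciting Belief Hierarchies with a Shared Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambers and Lambert showed that a single payoff can induce an expert with perfect recall to reveal his beliefs about his future beliefs. We ask what happens when information is not nested, as when the expert forgets, or is a firm whose analysts share one fee. Finitely many risk-neutral members submit sealed reports about an outcome in a compact metrizable space. They receive a common payoff that is continuous in the reports and the outcome. We construct a payoff under which, for every information structure, the unique optimal strategy is for each member to report his entire hierarchy of beliefs. The infinite hierarchy is indispensable. A payoff that makes the truth optimal on all finite information structures is either a sum of individual scores, which rewards only first-order beliefs, or has sensitivity at least $c^k$ to beliefs above order $k$, for some $c>0$. Arbitrarily fast exponential decay is attainable. Finally, suppose only a partial ranking of the members' information is known. Then a payoff that uses finitely many orders can elicit one member's belief about another's forecast if and only if the two are ranked.

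## 1 Introduction

A proper scoring rule elicits a belief about an outcome. Chambers and Lambert (2014, 2021) go further and elicit an expert's beliefs about what he will privately believe later. Their problem is hard because the expert's successive selves collect the same payment. A reward for predicting a later report is therefore also a reward for making that report fit the prediction. Their solution proceeds by backward induction and relies on each self knowing what the earlier selves knew.

This paper removes that assumption. *If several parties share one payoff, and nothing is known about who knows what, can they be induced, as their unique optimal strategy, to reveal what they believe about one another's beliefs? If so, how much must they report?*

Consider Alice, who buys a demand forecast from a firm with two analysts, Bob and Carol. Bob studies suppliers and Carol studies customers. To combine their forecasts, Alice would like to know how much each expects the other to have learned. She pays one fee, which they split, and they can agree in advance on how to answer. Alice faces the same problem if Carol is Bob a month later, with new information and an incomplete memory of the old.

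We give three results, all for continuous payoffs and sealed reports.

1. One payoff elicits every member's entire hierarchy of beliefs, for every information structure (Theorem 1). This extends the discrete-time existence theorem of Chambers and Lambert, along the path of play, from filtrations to arbitrary collections of σ-algebras.

2. No intermediate order of belief can be elicited on its own. If a payoff makes the truth optimal on all finite structures and ignores beliefs above some order, then it rewards only first-order beliefs. The same holds if its dependence on high orders merely vanishes faster than every exponential (Theorem 2). By Theorem 1, this threshold is sharp.

3. Nested information is exactly what allows finite orders to suffice. Given a partial ranking of the members' information, a finite-order payoff can elicit Bob's belief about Carol's forecast if and only if Bob and Carol are ranked (Theorem 3).

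With separate payoffs, Alice could stop at any order she liked. She would score Carol against the outcome, Bob against Carol's report, and so on. With a shared payoff and no ranking, she must stop at the first order or never stop.

Section 2 works through an example, and Section 3 presents the model. Section 4 proves the first two results and Section 5 the third. Section 6 discusses earlier work and Section 7 concludes. The Appendix proves a density lemma.

## 2 A simple example: two analysts and one fee

Let the outcome $X$ be binary. Alice asks Carol for a forecast $c$ and Bob for a guess $b$ of that forecast. She pays
$$-(c-X)^2-\beta(b-c)^2,\qquad \beta>0 .$$
Write $\mathsf E_B$ and $\mathsf E_C$ for the analysts' conditional expectations, and put $r=\beta/(1+\beta)$. The payoff is strictly concave, so the firm's optimum is given by the first-order conditions
$$b=\mathsf E_B\,c,\qquad c=(1-r)\,\mathsf E_C X+r\,\mathsf E_C\,b .$$
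Carol shades her forecast toward Bob's guess. If she knows everything Bob knows, then $b=\mathsf E_BX$ and $c=(1-r)\mathsf E_CX+rb$, so Alice can undo the shading. Otherwise Carol must guess Bob's guess, Bob must anticipate this, and
$$b=(1-r)\sum_{k\ge0}r^k(\mathsf E_B\mathsf E_C)^{k+1}X. \tag{1}$$

Equation (1) suggests a protocol. Alice asks each analyst for his or her whole hierarchy of beliefs and computes the optimal actions on their behalf. Truthful reporting is then optimal. It becomes uniquely optimal if she does this for a rich enough family of games.

The equation also suggests an obstruction. On functions of Bob's information, $\mathsf E_B\mathsf E_C$ is self-adjoint. The norms of its powers applied to a vector therefore form a log-convex sequence, which either vanishes after one step or decays at most exponentially. We will find the same structure in every shared payoff that makes the truth optimal.

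## 3 Model

The outcome lies in a compact metrizable space $\mathcal X$ with at least two points. A team has members $I=\{1,\dots,n\}$, with $n\ge2$. Spaces of probability measures carry the weak-* topology, and topological spaces carry their Borel σ-algebras.

We use two standard facts about the universal type space (Mertens and Zamir, 1985; Brandenburger and Dekel, 1993; Heifetz and Samet, 1998).

**(U1)** There are compact metrizable spaces $T_i$, each identified by a homeomorphism with $\Delta(\mathcal X\times T_{-i})$. The first-order belief $t_i^1$, or *forecast*, is the marginal of $t_i$ on $\mathcal X$. The belief $t_i^{k+1}$ is the law of $(x,t_{-i}^k)$ under $t_i$. Each order is continuous in $t_i$ and determines the lower orders. Together the orders determine $t_i$.

**(U2)** Let $\Theta_i$ be measurable spaces and $\beta_i:\Theta_i\to\Delta(\mathcal X\times\Theta_{-i})$ probability kernels. There are unique measurable maps $h_i:\Theta_i\to T_i$ such that $h_i(\vartheta_i)$ is the law of $(x,h_{-i}(\vartheta_{-i}))$ under $\beta_i(\vartheta_i)$. These maps are continuous if the $\Theta_i$ are compact metrizable and the $\beta_i$ are continuous.

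Let $T=\prod_iT_i$. Write $s_i\sim_k t_i$ if $s_i^k=t_i^k$, and let $\sim_0$ always hold. By compactness, a sequence of types converges if each of its orders is eventually constant.

**Definition 1.** An *information structure* consists of a probability space, a random outcome $X$, and sub-σ-algebras $\mathcal F_1,\dots,\mathcal F_n$. It is *finite* if the probability space is finite. A *strategy profile* $f$ consists of an $\mathcal F_i$-measurable report $f_i\in T_i$ for each member.

The expert of Chambers and Lambert is the case $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$. Reports are sealed: member $i$ sees only $\mathcal F_i$.

Let $B_if\in T_i$ be the conditional law of $(X,f_{-i})$ given $\mathcal F_i$. By (U1), with all relations holding almost surely,
$$f_j\sim_k f'_j\ \text{ for all } j\ne i\quad\Longrightarrow\quad B_if\sim_{k+1}B_if'. \tag{2}$$
Iterating $B=(B_i)_i$ therefore converges to a profile $\tau$ with $\tau=B\tau$, and $\tau$ is unique up to null sets. It is the profile of *true types*.

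**Definition 2.** A *payoff rule* is a continuous function $\Pi:T\times\mathcal X\to\mathbb R$. A profile $f$ is *optimal* if it maximizes $\mathsf E\,\Pi(f,X)$ over all profiles. The rule is *truthful* on a structure if $\tau$ is optimal there. It is *strategyproof* if, on every structure, $\tau$ is the only optimal profile up to null sets.

The definition allows the members to coordinate their misreports. The next one concerns a single member and makes no reference to a common prior.

**Definition 3.** A rule is *proper* if, for all $i$ and all $s_i,t_i\in T_i$,
$$\int\Pi(s_i,t_{-i},x)\,dt_i(x,t_{-i})\le\int\Pi(t_i,t_{-i},x)\,dt_i(x,t_{-i}). \tag{3}$$
It is *strictly proper* if the inequality is strict whenever $s_i\ne t_i$.

The following fact is essentially due to Lipman (2003). The Appendix gives a proof.

**Lemma 1.** *The types that occur with positive probability in finite information structures are dense in $T_i$.*

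**Proposition 1.** *For a payoff rule, the following are equivalent: (a) it is proper; (b) it is truthful on every structure; (c) it is truthful on every finite structure. A strictly proper rule is strategyproof, and $\tau$ is then the only profile from which no single member gains by deviating.*

*Proof.* Assume (a) and take any profile $f$. Conditioning on $\mathcal F_i$ and applying (3) shows that replacing $f_i$ by $B_if$ does not lower the expected payoff. Make this replacement for $i=1,\dots,n$ in turn, and repeat. By (2), after $k$ rounds every report agrees with the true type to order $k$. The reports thus converge almost surely to $\tau$, and bounded convergence gives (b).

Clearly (b) implies (c). Under (c), a deviation on one information cell gives (3) for every $t_i$ that occurs in a finite structure. Both sides of (3) are continuous in $t_i$, so Lemma 1 gives (a).

Finally, suppose $\Pi$ is strictly proper and no member gains by deviating from $f$. Then $f_i=B_if$ almost surely for all $i$, so $f=\tau$. ∎

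**Definition 4.** The *sensitivity of $\Pi$ above order $k$* is
$$\varepsilon_k(\Pi)=\sup\{|\Pi(t,x)-\Pi(s,x)| : x\in\mathcal X,\ s_i\sim_k t_i\text{ for all }i\}.$$
The rule has *finite order* if $\varepsilon_k(\Pi)=0$ for some $k$. It is *separable* if $\Pi(t,x)=\sum_i\Pi_i(t_i,x)$ for some continuous functions $\Pi_i$.

## 4 Main results

### 4.1 A class of strategyproof rules

**Theorem 1.** *For every $\theta\in(0,1)$ there is a strictly proper, and hence strategyproof, payoff rule with values in $[0,1]$ such that $\varepsilon_k(\Pi)\le\theta^k$ for all $k\ge0$.*

Like Chambers and Lambert, we follow Allais (1953): the elicitor solves many simple problems on the team's behalf and pays an average. Finite menus are ill suited to this task, since without backward induction a member's best choice need not be a function of his own hierarchy. We use smooth guessing games instead. Later questions in these games distort the answers to earlier ones. We allow the distortion and keep it small enough that each game has a solution given by a contraction.

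Fix a countable set $\mathcal G$ that is dense among the continuous functions $\mathcal X\to[-1,1]$. A *questionnaire* is a finite list of questions $\ell=1,\dots,L$, with repetitions allowed. Question $\ell$ specifies:

- a respondent $i(\ell)$;
- a function $g_\ell\in\mathcal G$;
- a possibly empty set $K_\ell\subseteq\{1,\dots,\ell-1\}$ of earlier questions, none of them addressed to $i(\ell)$.

Given answers $a\in[-1,1]^L$, the *target* of question $\ell$ is
$$\varphi_\ell(a,x)=\tfrac12\,g_\ell(x)\prod_{m\in K_\ell}a_m .$$
The *sincere answers* are the continuous functions $y_\ell:T_{i(\ell)}\to[-1,1]$ defined recursively by
$$y_\ell(t_i)=\int\varphi_\ell(y(t),x)\,dt_i(x,t_{-i}),\qquad i=i(\ell),$$
where $y(t)=(y_m(t_{i(m)}))_m$. There are countably many questionnaires.

**Lemma 2.** *If $s_i\ne t_i$, then $y_\ell(s_i)\ne y_\ell(t_i)$ for some question to $i$ in some questionnaire.*

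*Proof.* Let $\mathbf y_j(t_j)$ list the sincere answers of $j$ to all his questions in all questionnaires. We show by induction that $\mathbf y_j(t_j)$ determines $t_j^k$, for every $j$. The case $k=0$ is empty. If the claim holds for $k$, then $t_j^k$ is a continuous function of $\mathbf y_j(t_j)$, by compactness.

We may concatenate questionnaires and append a question to $i$. Hence $\mathbf y_i(t_i)$ determines the expectation under $t_i$ of any $g\in\mathcal G$ times any monomial in the coordinates of $\mathbf y_{-i}(t_{-i})$. By the Stone–Weierstrass theorem, it determines the law of $(x,\mathbf y_{-i}(t_{-i}))$. It therefore determines $t_i^{k+1}$. ∎

For a questionnaire and $\delta\in(0,1)$, the *guessing game* lets each member choose the answers to his own questions. Its common payoff is
$$u(a,x)=-\tfrac12\sum_{\ell=1}^L\delta^\ell\,(a_\ell-\varphi_\ell(a,x))^2 .$$

**Lemma 3.** *Fix a questionnaire and $\theta\in(0,1)$. For all small $\delta$ there are continuous functions $\sigma_\ell:T_{i(\ell)}\to[-1,1]$ with the following properties.*

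*(i) Write $\sigma_i$ for the vector of member $i$'s answers. Then $\sigma_i(t_i)$ is the unique maximizer of $a_i\mapsto\int u(a_i,\sigma_{-i}(t_{-i}),x)\,dt_i$.*

*(ii) As $\delta\to0$, $\sigma\to y$ uniformly.*

*(iii) There is a constant $C$ such that $|\sigma_\ell(s_i)-\sigma_\ell(t_i)|\le C\theta^k$ whenever $s_i\sim_kt_i$.*

*Proof.* Differentiating,
$$\partial_\ell u=\delta^\ell(\varphi_\ell+\delta r_\ell-a_\ell),\qquad r_\ell=\sum_{m>\ell}\delta^{m-\ell-1}(a_m-\varphi_m)\,\partial_\ell\varphi_m. \tag{4}$$
The functions $r_\ell$ and their derivatives in $a$ are bounded uniformly in $a$, $x$ and $\delta$.

Consider the space of profiles of continuous functions $a_\ell:T_{i(\ell)}\to[-1,1]$. It is complete under the norm $\|a\|=\max_\ell\kappa^\ell\sup|a_\ell|$, where $\kappa=\theta/2$. Define
$$(Ga)_\ell(t_i)=\int(\varphi_\ell+\delta r_\ell)(a(t),x)\,dt_i(x,t_{-i}),\qquad i=i(\ell).$$
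Since $|\varphi_\ell|\le\frac12$, the operator $G$ maps this space into itself for small $\delta$. Moreover,
$$\kappa^\ell|\varphi_\ell(a(t),x)-\varphi_\ell(a'(t),x)|\le\tfrac12\sum_{m<\ell}\kappa^{\ell-m}\|a-a'\|\le\kappa\|a-a'\| .$$
So $G$ has Lipschitz constant at most $\kappa+O(\delta)$, which is at most $\theta$ for small $\delta$. Let $\sigma$ be its fixed point.

By (4), $\sigma_i(t_i)$ is a stationary point of the objective in (i). It remains to check strict concavity. If $\ell$ and $m$ are both addressed to $i$, then $\partial_m\varphi_\ell=0$. Applying (4) to the larger of the two indices gives
$$\partial_\ell\partial_mu=-\delta^\ell\mathbf 1_{\ell=m}+O(\delta^{\max\{\ell,m\}+1}).$$
After division of entry $(\ell,m)$ by $\delta^{(\ell+m)/2}$, the Hessian in $a_i$ is $-\mathrm{Id}+O(\delta)$. It is negative definite for small $\delta$, which proves (i).

For (ii), we have $\|\sigma-y\|\le\|Gy-y\|/(1-\theta)=O(\delta)$.

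For (iii), note that if $a$ depends only on beliefs of order $k$, then $Ga$ depends only on beliefs of order $k+1$. Thus $G^k0$ depends only on beliefs of order $k$, while $\|\sigma-G^k0\|\le\theta^k\|\sigma\|$. ∎

*Proof of Theorem 1.* Enumerate by $m=1,2,\dots$ the pairs formed by a questionnaire and a rational $\delta$ small enough for Lemma 3. For the $m$th pair, let $\Pi^{(m)}(t,x)=u(\sigma(t),x)$.

By (i), $\Pi^{(m)}$ is proper, and (3) is strict whenever $\sigma_i(s_i)\ne\sigma_i(t_i)$. By (iii), and because $u$ is Lipschitz in $a$, there is $C_m>0$ with $|\Pi^{(m)}|\le C_m$ and $\varepsilon_k(\Pi^{(m)})\le C_m\theta^k$ for all $k$. Set
$$\Pi=\frac12+\sum_{m\ge1}\frac{\Pi^{(m)}}{2^{m+1}C_m}.$$
The series converges uniformly. So $\Pi$ is continuous and proper, takes values in $[0,1]$, and satisfies $\varepsilon_k(\Pi)\le\theta^k$. If $s_i\ne t_i$, then Lemma 2 and (ii) give an $m$ for which $\sigma_i(s_i)\ne\sigma_i(t_i)$. Hence $\Pi$ is strictly proper, and Proposition 1 completes the proof. ∎

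### 4.2 Every order is needed

**Theorem 2.** *Let $\Pi$ be a payoff rule that is truthful on every finite information structure. Then at least one of the following holds.*

*(a) $\Pi$ is separable. In this case, on every structure, every profile with correct forecasts ($f_i\sim_1\tau_i$ for all $i$) is optimal.*

*(b) There is $c>0$ such that $\varepsilon_k(\Pi)\ge c^k$ for all $k\ge1$.*

*In particular, every strategyproof rule satisfies (b), and every finite-order rule that is truthful on all finite structures satisfies (a).*

Here is the idea. Suppose two members' reports interact in the payoff. We build a family of types in which coordinate $k$ of a parameter affects only beliefs of order $k$ and above. Properness turns the interaction into a positive semidefinite form on the parameters. Because the two members have the same payoff, their first-order conditions involve the same cross derivatives. This forces an approximately log-convex sequence, as in Section 2. Averaging over Gaussian parameters lets us differentiate although $\Pi$ is only continuous.

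*Proof.* By Proposition 1, $\Pi$ is proper. Rescaling $\Pi$ changes only $c$, so assume $|\Pi|\le1$.

Suppose $\Pi$ is separable. If $s_i\sim_1t_i$, then applying (3) at both types gives $\int\Pi_i(s_i,x)\,dt_i^1=\int\Pi_i(t_i,x)\,dt_i^1$. This proves the second sentence of (a).

Now suppose $\Pi$ is not separable. If all mixed differences between pairs of members vanished, then for a fixed profile $t^\circ$ we would have
$$\Pi(t,x)=\Pi(t^\circ,x)+\sum_i[\Pi(t_i,t^\circ_{-i},x)-\Pi(t^\circ,x)].$$
So, after relabeling, there are $\mu_0,\mu_1\in T_1$, $\nu_0,\nu_1\in T_2$, a profile $z$ of the other members' types, and an outcome $x_0$ such that
$$\sum_{j,l\in\{0,1\}}(-1)^{j+l}\,\Pi(\mu_j,\nu_l,z,x_0)\ne0. \tag{5}$$

**Step 1: A Gaussian family of types.** Fix $N\ge2$. Let $S$ be the shift on $\mathbb R^N$, with $Se_l=e_{l+1}$ for $l<N$ and $Se_N=0$. Put $J=\frac14(S+S^\top)$. Let $Z=(Y,Y')$ be centered Gaussian with covariance
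$$\Sigma=\begin{pmatrix}\mathrm{Id}&J\\ J&\mathrm{Id}\end{pmatrix}\succeq\tfrac12\,\mathrm{Id}.$$
Given $Y=y$, the vector $Y'$ has law $\mathcal N(Jy,\mathrm{Id}-J^2)$, and symmetrically. The coordinates $Y_1$ and $Y_1'$ are independent.

Let $\psi$ be the standard normal distribution function. For constants $\alpha,\alpha'\in\mathbb R$ and $\lambda\in(0,1)$ chosen in Step 2, put
$$\mu(r)=(1-\psi(r+\alpha))\mu_0+\psi(r+\alpha)\mu_1,\qquad \nu(r)=(1-\psi(r+\alpha'))\nu_0+\psi(r+\alpha')\nu_1 .$$
Apply (U2) with $\Theta_i=T_i\sqcup\mathbb R^N$ for $i=1,2$ and $\Theta_i=T_i$ otherwise. This gives measurable maps $\bar t_i:\mathbb R^N\to T_i$, $i=1,2$, with
$$\begin{aligned}\bar t_1(y)&=(1-\lambda)\,\mu(y_1)+\lambda\,\mathrm{Law}\big(x_0,\bar t_2(Y'),z\mid Y=y\big),\\ \bar t_2(y')&=(1-\lambda)\,\nu(y'_1)+\lambda\,\mathrm{Law}\big(x_0,\bar t_1(Y),z\mid Y'=y'\big).\end{aligned}$$
The $k$th-order belief of $\bar t_i(y)$ depends only on $y_1,\dots,y_k$. This follows by induction, because the conditional law of $(Y'_1,\dots,Y'_k)$ given $Y=y$ depends only on $y_1,\dots,y_{k+1}$, and symmetrically.

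**Step 2: The interaction form.** Let $w$ be bounded and measurable on $\mathbb R^{2N}$. The map $\zeta\mapsto\mathsf E\,w(Z+\zeta)$ is smooth. Its second derivative at $0$ in directions $\xi,\xi'$ is
$$\mathsf E\big[w(Z)\big(\langle\xi,\Sigma^{-1}Z\rangle\langle\xi',\Sigma^{-1}Z\rangle-\langle\xi,\Sigma^{-1}\xi'\rangle\big)\big],$$
and the absolute value of this is at most
$$4\,\|w\|_\infty\,|\xi|\,|\xi'|. \tag{6}$$
Take $w(y,y')=\Pi(\bar t_1(y),\bar t_2(y'),z,x_0)$ and $\Gamma(a,a')=\mathsf E\,w(Y+a,Y'+a')$. Let $H(v,v')$ be the second derivative of $\Gamma$ at $0$ in directions $(v,0)$ and $(0,v')$.

By Step 1, $w$ is within $\varepsilon_{N-1}=\varepsilon_{N-1}(\Pi)$ of a function that does not depend on $y_N$ or $y'_N$. That function contributes nothing to derivatives in those coordinates. So (6) gives
$$|H(v,e_N)|,\ |H(e_N,v)|\le4\,\varepsilon_{N-1}\,|v|. \tag{7}$$

We now choose the constants. Let $w_0(y,y')=\Pi(\mu(y_1),\nu(y_1'),z,x_0)$. The expectation $\mathsf E\,w_0(Z)$ is a smooth function of $(\alpha,\alpha')$ that does not depend on $N$. As $\alpha,\alpha'\to\pm\infty$, it tends to the four values of $\Pi$ in (5). Its mixed derivative therefore cannot vanish identically. Fix $(\alpha,\alpha')$ at which this derivative has absolute value $2\gamma>0$.

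The map
$$(\lambda,t_1,s_1,t_2,s_2)\mapsto\Pi\big((1-\lambda)t_1+\lambda s_1,\,(1-\lambda)t_2+\lambda s_2,\,z,\,x_0\big)$$
is uniformly continuous. Hence we can fix $\lambda>0$, independent of $N$, such that $\|w-w_0\|_\infty\le\gamma/4$. By (6),
$$|H(e_1,e_1)|\ge\gamma. \tag{8}$$

**Step 3: Properness.** Define
$$\Phi(a,b)=\mathsf E\int\Pi(\bar t_1(Y+a),t_{-1},x)\;d\bar t_1(Y+b)(x,t_{-1}).$$
This is the average payoff when member 1 has type $\bar t_1(Y+b)$ and reports $\bar t_1(Y+a)$. By the definition of $\bar t_1$,
$$\Phi(a,b)=(1-\lambda)\Psi(a,b_1)+\lambda\,\Gamma(a,Jb), \tag{9}$$
where
$$\Psi(a,b_1)=\int\Big[W_0(y)\big(1-\psi(y_1-a_1+b_1+\alpha)\big)+W_1(y)\,\psi(y_1-a_1+b_1+\alpha)\Big]\prod_l\psi'(y_l-a_l)\,dy$$
and $W_j(y)=\int\Pi(\bar t_1(y),t_{-1},x)\,d\mu_j$. Since $|W_j|\le1$, the function $\Phi$ is smooth.

Properness gives $\Phi(a,b)\le\Phi(b,b)$. Thus $\nabla_a\Phi(b,b)=0$ for every $b$, and the symmetric form $A_1=-\nabla_a^2\Phi(0,0)$ is positive semidefinite. Differentiating the first-order condition in $b$ shows that $A_1=\nabla_a\nabla_b\Phi(0,0)$.

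Define $A_2$ in the same way for member 2. The same function $\Gamma$ appears in his version of (9), as $\Gamma(Jb,a)$. Consequently, for all $v$ and all $v'$ with first coordinate zero,
$$A_1(v,v')=\lambda H(v,Jv'),\qquad A_2(v,v')=\lambda H(Jv',v). \tag{10}$$

Let $A=A_1+A_2$. Then $A(e_1,e_1)\le D$ for a constant $D>0$ independent of $N$. Indeed, (6) bounds the contribution of $\Gamma$. The derivative $|\partial_{a_1}^2\Psi(0,0)|$ is at most the sum of the $L^1(\mathbb R)$ norms of the second derivatives of $(1-\psi(r+\alpha))\psi'(r)$ and $\psi(r+\alpha)\psi'(r)$. The same bounds hold for member 2, with $\alpha'$ in place of $\alpha$.

**Step 4: Approximate log-convexity.** Put $R=4S(\mathrm{Id}+S^2)^{-1}$ and $v_k=R^ke_1$. For $k\ge1$ the first coordinate of $v_k$ is zero, and $v_N=0$. Since $S^\top S=\mathrm{Id}-e_Ne_N^\top$, we have
$$Jv_{k+1}=v_k-c_ke_N,\qquad c_k=e_N^\top(\mathrm{Id}+S^2)^{-1}v_k .$$
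For the norm $\sum_l2^{1-l}|\langle v,e_l\rangle|$, the operators $S$, $(\mathrm{Id}+S^2)^{-1}$ and $R$ have norms at most $\frac12$, $\frac43$ and $\frac83$. It follows that $|v_k|\le6^N$ and $|c_k|\le6^N$ for $0\le k\le N$.

Let $\eta=4\cdot36^N\varepsilon_{N-1}$. By (7) and (10), for $0\le k,l<N$,
$$\big|A(v_k,v_{l+1})-\lambda\,[H(v_k,v_l)+H(v_l,v_k)]\big|\le2\eta. \tag{11}$$
The bracket is symmetric in $k$ and $l$. Comparing (11) at $(k,k-1)$ and at $(k-1,k)$ gives $A(v_k,v_k)\le A(v_{k-1},v_{k+1})+4\eta$. Write $d_k=A(v_k,v_k)$. The Cauchy–Schwarz inequality yields
$$d_k\le\sqrt{d_{k-1}d_{k+1}}+4\eta\qquad(1\le k<N). \tag{12}$$
Similarly, (11) at $(0,0)$ and (8) yield
$$\sqrt{d_0d_1}\ge2\lambda\gamma-2\eta. \tag{13}$$
We also know that $d_0\le D$ and $d_N=0$.

**Step 5: The lower bound.** Put $m=(\lambda\gamma)^2/D$ and $\rho=\min\{1,m/D\}$. Suppose $\eta<\lambda\gamma/2$. Then (13) gives $d_0>0$, $d_1\ge m$ and $d_1/d_0\ge\rho$.

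Consider $k=1,2,\dots$ in turn. As long as $4\eta\le d_k/N$, inequality (12) gives $d_{k+1}>0$ and
$$\frac{d_{k+1}}{d_k}\ge\Big(1-\frac1N\Big)^2\frac{d_k}{d_{k-1}} .$$
Since $(1-1/N)^{2N}\ge1/16$, all these ratios are at least $\rho/16$. The process must stop at some $k\le N-1$, because $d_N=0$. At that $k$ we have $4\eta>d_k/N\ge m(\rho/16)^N/N$.

In either case, for every $N\ge2$,
$$4\cdot36^N\,\varepsilon_{N-1}\ \ge\ \min\Big\{\frac{\lambda\gamma}2,\ \frac{m}{4N}\Big(\frac{\rho}{16}\Big)^N\Big\}.$$
None of $\lambda,\gamma,m,\rho$ depends on $N$, so (b) follows.

For the last sentence of the theorem, note that distinct types can share a forecast. A rule satisfying (a) is therefore not strategyproof. A finite-order rule cannot satisfy (b). ∎

## 5 Extension: Partial recall

Chambers and Lambert's protocols use probability trees of finite depth. This is consistent with Theorem 2, because their protocols need to be truthful only on nested structures. We now determine how much nesting is required.

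Let $\preceq$ be a reflexive and transitive relation on $I$, known to the elicitor. A structure *respects* $\preceq$ if $\mathcal F_i\subseteq\mathcal F_j$ whenever $i\preceq j$. For $i\ne j$, let $q_{ij}$ be the conditional law of $\tau_j^1$ given $\mathcal F_i$. This is $i$'s belief about $j$'s forecast, the object elicited at the first stage of Chambers and Lambert's two-stage quadratic scoring rule.

**Definition 5.** A rule *elicits $q_{ij}$ under $\preceq$* if there is a Borel map $\Lambda:T\times\mathcal X\to\Delta(\Delta(\mathcal X))$ with the following property. On every structure that respects $\preceq$, the rule is truthful, and $\Lambda(f,X)=q_{ij}$ almost surely for every optimal profile $f$.

**Theorem 3.** *Let $i\ne j$. A finite-order payoff rule that elicits $q_{ij}$ under $\preceq$ exists if and only if $i\preceq j$ or $j\preceq i$.*

Sufficiency is the two-period case of Chambers and Lambert's theorem, and we include a formula for completeness. For necessity, the difficulty is that other members may help the elicitor. Some may know everything that $i$ and $j$ know. Others may be able to report the prior. We show that neither kind helps.

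*Proof.* **Sufficiency.** Suppose $j\preceq i$. Then $q_{ij}$ is the point mass at $\tau_j^1$. Enumerate $\mathcal G$ as $g_1,g_2,\dots$ and use the rule $-\sum_m2^{-m}(\int g_m\,dt_j^1-g_m(x))^2$, which elicits $\tau_j^1$.

Suppose $i\preceq j$. For a tuple $g=(g_1,\dots,g_r)\in\mathcal G^r$ with $r\ge1$, define
$$v(t_j)=\int g\,dt_j^1,\qquad b(t_i)=\int\prod_{l}v_l(t_j)\,dt_i,\qquad U_b(v)=2b\prod_lv_l-b^2+r|v|^2 .$$
On $[-1,1]^r$ the Hessian of $\prod_lv_l$ has norm at most $r-1$. So $U_b$ is strictly convex when $|b|\le1$. Pay
$$U_b(v)+\nabla U_b(v)\cdot(g(x)-v),\qquad b=b(t_i),\quad v=v(t_j).$$
Any report $f_i$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the expected payment is thus at most $U_{b(f_i)}(v(\tau_j))$, with equality when $j$ is truthful. Given $\mathcal F_i$, the expectation of this bound is uniquely maximized at $b(f_i)=b(\tau_i)$.

Sum these rules over all tuples, with positive weights that ensure uniform convergence. The sum has order two and is truthful on every structure that respects $\preceq$. An optimal profile is optimal for each summand, so $b(f_i)=b(\tau_i)$ almost surely for every tuple. By the Stone–Weierstrass theorem, the law of $t_j^1$ under $f_i$ is then $q_{ij}$.

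**Necessity.** Suppose $i$ and $j$ are not ranked. Let $\Pi$ have finite order and be truthful on all structures that respect $\preceq$.

*Step 1: Reduction to two members.* Take a finite structure $Q$ for two members $a$ and $b$. Lift it to $I$ by giving member $l$:

- no information, if neither $i\preceq l$ nor $j\preceq l$;
- the information of $a$, if only $i\preceq l$;
- the information of $b$, if only $j\preceq l$;
- full information, if both hold.

The lifted structure respects $\preceq$. In it, $i$ has the information of $a$, and $j$ that of $b$.

Let $\bar T_a,\bar T_b$ be the universal type spaces for two members, and let $\mathcal Z=\bar T_a\times\bar T_b\times\mathcal X$. We define an $n$-member type space with states $(\pi,t_a,t_b,x)\in\Delta(\mathcal Z)\times\mathcal Z$. Every member observes $\pi$. The four classes above observe, in addition, nothing, $t_a$, $t_b$, and the whole state. Their beliefs about the coordinates they do not observe are given by $\pi$, by $t_a$, and by $t_b$ for the first three classes.

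By (U2), this defines a continuous map $h(\pi,t_a,t_b,x)\in T$, whose $l$th component depends only on what $l$ observes. By induction on $k$, the $k$th-order beliefs in $h$ depend on $(t_a,t_b)$ only through $(t_a^k,t_b^k)$. Hence
$$\Pi_\pi(t_a,t_b,x)=\Pi(h(\pi,t_a,t_b,x),x)$$
is a finite-order rule for two members, jointly continuous in $\pi$ and its arguments.

Let $\pi_Q$ be the law of $(\tau_a,\tau_b,X)$ in $Q$. The profile $h(\pi_Q,\tau_a,\tau_b,X)$ is a fixed point of $B$ in the lifted structure, so it is the profile of true types there. For any profile $(f_a,f_b)$ in $Q$, the profile $h(\pi_Q,f_a,f_b,X)$ is feasible in the lifted structure. Therefore $\Pi_{\pi_Q}$ is truthful on $Q$.

*Step 2: The reduced rule is separable.* Let $Q'$ be any other finite two-member structure. Let $Q_\delta$ draw $Q$ with probability $1-\delta$ and $Q'$ with probability $\delta$, and tell $a$ and $b$ which was drawn. By Step 1, $\Pi_{\pi_{Q_\delta}}$ is truthful on $Q_\delta$. Restricting deviations to $Q'$ shows that it is truthful on $Q'$.

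As $\delta\to0$, we have $\pi_{Q_\delta}\to\pi_Q$. By continuity, $\Pi_{\pi_Q}$ is truthful on $Q'$. Since $Q'$ was arbitrary, Theorem 2(a) applies to $\Pi_{\pi_Q}$.

Fix types $t_a^\circ,t_b^\circ$, and put $f_a=\tau_a^1\otimes\delta_{t_b^\circ}$ and $f_b=\tau_b^1\otimes\delta_{t_a^\circ}$. These reports have correct forecasts, so they earn the truthful payoff on $Q$. Thus $h(\pi_Q,f_a,f_b,X)$ is an optimal profile in the lifted structure, and it is a function of $(\tau_a^1,\tau_b^1,X)$ alone.

*Step 3: A structure on which decoding fails.* Let $X$ be uniform on two outcomes. Member $a$ sees a fair coin that is independent of $X$. Member $b$ is told $X$ with probability $1/3$ after heads and $2/3$ after tails, independently of the value of $X$. Otherwise he is told nothing.

Then $q_{ij}$ differs between heads and tails. But every value of $(\tau_a^1,\tau_b^1,X)$ that occurs has positive probability under both. So no map $\Lambda$ recovers $q_{ij}$ from the optimal profile of Step 2 and the outcome. ∎

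Adding the rules from the sufficiency part over all pairs gives the following.

**Corollary 1.** *A finite-order payoff rule that elicits every $q_{ij}$ under $\preceq$ exists if and only if $\preceq$ ranks every pair of members.*

## 6 Related literature

The closest work is Chambers and Lambert (2014, 2021). From them we take the problem of eliciting unobservable beliefs with one payoff, and the plan of averaging simple problems solved on the expert's behalf. Their protocols also make the truth optimal after earlier lies. We do not study that requirement, since our members do not see one another's reports. Proposition 5 of their 2014 version rules out protocols that simply add one score per stage, although other protocols of finite depth succeed there. Theorem 2 shows that, without nesting, no continuous finite-order rule succeeds.

With separate payoffs, hierarchies can be distinguished by stacking scoring rules order by order. This idea appears in Abreu and Matsushima (1992), Dekel, Fudenberg and Morris (2006, 2007), and Bergemann, Morris and Takahashi (2017). Our questionnaires, with their rapidly decreasing weights, adapt it. Those constructions do not give the players identical payoffs.

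Information structures have been compared through common-interest games by Lehrer, Rosenberg and Shmaya (2010), and through zero-sum games by Gossner and Mertens (2001) and Gensbittel, Pęski and Renault (2022). That literature studies the values of games across information structures. We study one fixed common-interest game whose optimal play reveals the members' types, and the orders on which any such game must depend.

The game of Section 2 is a quadratic team problem in the sense of Radner (1962). Expansions like (1) are familiar from Morris and Shin (2002), and the operator $\mathsf E_B\mathsf E_C$ from Samet (1998). Weinstein and Yildiz (2007) show that contractive best responses make the impact of high orders decay exponentially, which is the principle behind Lemma 3(iii). Theorem 2 gives a bound in the opposite direction, for every nonseparable proper shared payoff. We are not aware of an earlier bound of this kind.

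## 7 Conclusion

Among continuous rules with sealed reports, perfect recall is not needed to elicit beliefs about beliefs with a single payoff. It is needed to elicit them with finitely many orders. Without a ranking of information, a rule that rewards anything beyond forecasts must respond to every order of belief, and its sensitivity can decay exponentially but no faster.

We have not determined whether discontinuous rules can escape Theorem 2. We have also not described all the higher-order beliefs that finite-order rules can elicit under a general partial ranking. Theorem 3 settles this for beliefs about forecasts.

## A Appendix: Proof of Lemma 1

Let $C_i$ be the set of types of $i$ that occur with positive probability in finite structures, and let $\bar C_i$ be its closure. We first show that $\bar C_i$ contains every measure
$$\mu=\sum_{m=1}^Mp_m\,\delta_{(x_m,\,(t_{j,m})_{j\ne i})},\qquad p_m>0,\quad t_{j,m}\in C_j .$$

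For each $m$ and each $j\ne i$, take a separate finite structure in which a positive-probability cell $E_{j,m}$ of member $j$ has type $t_{j,m}$. Form the disjoint union of these structures, keeping their cells and their state weights. Add new states $\omega_1,\dots,\omega_M$, where $\omega_m$ has outcome $x_m$ and weight $\eta p_m$. Let the new states form one new cell of member $i$, and add $\omega_m$ to $E_{j,m}$ for each $j\ne i$. After normalization, this is a finite structure for every $\eta\in(0,1]$.

Each cell's belief about the outcome and the other members' cells extends continuously to $\eta=0$. There the old cells have their old beliefs, and the new cell still assigns probability $p_m$ to $\omega_m$. Apply (U2), treating $\eta\in[0,1]$ as commonly known. The type of the new cell is then continuous in $\eta$ and equals $\mu$ at $\eta=0$. Hence $\mu\in\bar C_i$. Taking limits of such measures gives
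$$\Delta(\mathcal X\times\bar C_{-i})\subseteq\bar C_i .$$

We now show by induction that every type of every member $j$ agrees to order $k$ with an element of $\bar C_j$. For $k=0$ this holds because $C_j$ is nonempty. Suppose it holds for $k$. Then $(x,t_{-i})\mapsto(x,t_{-i}^k)$ maps the compact set $\mathcal X\times\bar C_{-i}$ onto its full range. A continuous surjection between compact metrizable spaces induces a surjection between their spaces of probability measures. So every $t_i$ agrees to order $k+1$ with an element of $\Delta(\mathcal X\times\bar C_{-i})\subseteq\bar C_i$.

Letting $k\to\infty$ and using that $\bar C_i$ is closed gives $\bar C_i=T_i$. ∎
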